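# Lower Bounds for Upgrades in Freight Car Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider freight car dispatching where some customers accept $k$ small cars in place of one large car. For $k=2$, Engels and Schrader round the linear relaxation at no extra cost by over-satisfying some demands by half a car. We study how many of these upgrades can be avoided. Let $m$ be the number of customer sites that accept both car types. If the relaxation is feasible and costs depend only on locations, then $m$ upgrades suffice at no extra cost. For $k=2$ we show that it is NP-hard to use fewer than $(1-\varepsilon)m$ upgrades, even if $m/2$ suffice and costs are ignored. For every fixed $k$ we determine the exact approximation curve of the total over-satisfaction, for instances with a feasible relaxation in which each small car can reach only one site. The best ratio for this class is $k$ unless P = NP. Finally, for every fixed $m\ge2$, it is NP-hard to attain the optimal cost with fewer than $m/2$ upgrades, even on instances that need none. For such instances a gap of a factor two remains.

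Keywords: transportation, dispatching, generalized flow, rounding, hardness of approximation

## 1. Introduction

A railway that rents out freight cars must decide which empty car goes to which customer. Some customers accept either one large car or two small ones. Engels and Schrader [5, 6] showed that this choice makes dispatching NP-complete. They also showed that a half-integral solution of the linear relaxation can be rounded at no extra cost, if some customers receive a large car where a small one would complete their order. Each such *upgrade* gives away capacity. Their bound is one upgrade for every two demands that receive an odd number of half cars [5, Theorem 9], and it may grow with the time horizon. We ask how few upgrades a polynomial algorithm can guarantee.

We treat any fixed exchange rate $k\ge2$ and measure the total over-satisfaction, or *excess*, in small cars. Let $m$ be the number of sites that accept both types. Let $\Phi$ be the piecewise linear function with
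$$\Phi(c_A)=A\quad\text{at}\quad c_A=\frac{A(A+1)}{2k},\qquad A=0,\dots,k-1,$$
which is constant beyond $c_{k-1}=(k-1)/2$. Equivalently,
$$\Phi(c)=\min\Big\{k-1,\ \min_{1\le j\le k-1}\Big(\frac{kc}{j}+\frac{j-1}{2}\Big)\Big\}.\tag{1}$$
For $k=2$ we have $\Phi(c)=\min\{1,2c\}$.

Section 2 contains the main result. It is NP-hard to distinguish minimum excess at most $cm$ from minimum excess at least $(\Phi(c)-\varepsilon)m$, for $0<c\le(k-1)/2$. This holds even if the relaxation is feasible and every small car can reach only one site. Such *local* instances are what remains once the relaxation has chosen the destinations of the small cars. Section 3 shows that one upgrade per site suffices whenever the relaxation is feasible. Section 4 gives an algorithm that attains $\Phi$ on local instances with a feasible relaxation, without regard to cost. Section 5 carries the lower bound over to instances that need no upgrade and to a fixed number of sites, losing a factor two.

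Earlier hardness results for sizes one and two concern assignments that respect all capacities [4, 5, 6]. We know of no earlier lower bound on the excess that matches an algorithm. For $k=2$ our gap resembles that of vertex cover [10, 12], but the proof uses neither result. It starts from Label Cover, encodes labels by coordinate functions as in [3], and decodes by squared coefficients as in [8]. The new ingredient is a timetable that tests the excess of each site modulo $k$ many times. That rounding errors accumulate over time is familiar from flow time scheduling [2, 11]. Our upper bounds adapt known tools: the rounding of partial sums [15] by a flow on chains (see [11], and [14] for costs), and shifting [9].

We use the model of [5]. A *supply* or *demand* has a location, a type, a time and a number of cars. Supplies have type $x$ (small) or $y$ (large). Demands of type $x$ or $y$ accept only that type. Each car ordered by a demand of type $z$ may be delivered as one $y$-car or as $k$ $x$-cars. For $k=2$ these are the rules $\mathcal S|xyz$ of [5]. We give $x$-cars *size* $1$ and $y$-cars size $k$. A demand for $n$ cars has *capacity* $n$ if its type is $x$, and $kn$ otherwise.

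A supply *matches* a demand if its type is accepted and the timetable has a connection between their locations that departs no earlier than the supply time and arrives no later than the demand time. Throughout, the cost of sending a car depends only on the two locations.

An instance is *LP-feasible* if all cars can be assigned fractionally to matching demands within the capacities. A *dispatching* assigns all cars integrally to matching demands and respects the capacities of the $x$- and $y$-demands. Its *excess* is the total amount by which the capacities of $z$-demands are exceeded, and $\operatorname{exc}(I)$ is the minimum excess for the instance $I$. A dispatching of excess zero is *feasible*, and so is an instance that has one.

A dispatching is *upgraded* if every over-satisfied demand receives a $y$-car and is exceeded by at most $k-1$. Exchanging that car for an $x$-car then removes the violation, and we count one upgrade for the demand. For $k=2$ these are the $0.5$-upgraded dispatchings of [5].

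A *site* consists of all demands with a common location and type, and $m$ is the number of $z$-sites. A supply *reaches* a site if it matches one of its demands. An instance is *local* if every $x$-supply reaches only one site. We write $K=\{0,\dots,k-1\}$ and $a^+=\max\{a,0\}$.

## 2. Complexity of Minimizing the Excess

Number the demands $d_1,\dots,d_T$ of a site $b$ by time. A car that matches $d_t$ also matches all later demands of $b$. We call the least such $t$ its *entry* at $b$. A *routing* sends every car to a site that it reaches.

Given a routing, let $X_b(t)$ and $Y_b(t)$ count the $x$-cars and $y$-cars sent to $b$ with entry at least $t$. Let $C_b(t)$ be the total capacity of $d_t,\dots,d_T$. We set
$$\Delta_b(t)=X_b(t)+kY_b(t)-C_b(t),\qquad e_b=\max_{1\le t\le T+1}\Delta_b(t).$$
Since $\Delta_b(T+1)=0$, we have $e_b\ge0$.

**Lemma 1.** *Over all distributions of the cars routed to $b$ among matching demands of $b$, the least total violation of capacities is $e_b$. An optimal distribution can be found in polynomial time.*

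Proof: Cars with entry at least $t$ must go to $d_t,\dots,d_T$, so the violation is at least $e_b$.

Conversely, fill $d_1,\dots,d_{T-1}$ in this order with matching cars, $y$-cars first, as far as capacity permits. Give all remaining cars to $d_T$. A demand that accepts $y$-cars has a capacity divisible by $k$. Hence, after step $j$, either $d_j$ is full or no car with entry at most $j$ is left. Let $t\le T$ be minimal such that $d_t,\dots,d_{T-1}$ are all full. Then $d_t,\dots,d_T$ receive exactly the cars with entry at least $t$. Only $d_T$ can be violated, and by at most $\Delta_b(t)^+\le e_b$. □

Thus $\operatorname{exc}(I)$ is the minimum of $\sum_b e_b$ over all routings with $e_b=0$ at the $x$- and $y$-sites. For use in Section 5 we prove our lower bounds also for *signed routings*. These split each supply among the sites it reaches into arbitrary integers, possibly negative, with the correct sum. The values $\Delta_b(t)$ and $e_b$ are defined by the same formulas.

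In the constructions we only specify the time of each supply and the sites it reaches. To realize this, give the supply its own location and, for each of these sites, a connection of cost one that departs and arrives at the supply time. All dispatchings then have the same cost.

Let $G$ be a set of $g$ sites of type $z$, let $\rho\in K^G$, and let $y\in\{0,\dots,g\}$. The *test* $(G,\rho,y)$ occupies an *early* time $t$ and a *late* time $t+1$. It consists of the following demands and supplies.

- Every $b\in G$ has a demand for one car at each of the two times.
- For every $b\in G$ there are $k-1-\rho_b$ early and $\rho_b+1$ late $x$-cars, which reach only $b$.
- There are $g-y$ early and $y$ late $y$-cars, which reach all sites of $G$.

The cars of a test have total size $2kg$, which equals its total capacity.

Let $B$ be a set of $m$ sites. A *round* is given by a partition of $B$ into *groups* of size $g$ and a function $y_G:K^G\to\{0,\dots,g\}$ for every group $G$. The groups work in parallel, and $G$ runs the tests $(G,\rho,y_G(\rho))$ for all $\rho\in K^G$ one after another. A *test instance* is a sequence of rounds. It is local, and every site has exactly one demand at each time $1,\dots,T$. We write $|\rho|$ for the sum of the entries of $\rho$.

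**Lemma 2.** *Every test instance has the following properties.*

*(i) If $ky\le(k-1)g-|\rho|$ for all tests, then the instance is LP-feasible.*

*(ii) If $w\in K^B$ satisfies $y\le|\{b\in G:w_b>\rho_b\}|$ for all tests, then some routing has $e_b\le w_b$ and $\Delta_b(1)=0$ for all $b$.*

*(iii) Given a signed routing, let $\rho^G=(e_b\bmod k)_{b\in G}$. Then for every round*
$$\sum_{b\in B}e_b\ \ge\ \sum_G\big(|\rho^G|+k\,y_G(\rho^G)\big),$$
*where $G$ ranges over the groups of the round.*

Proof: (i) In each test choose numbers $0\le\lambda_b\le(k-1-\rho_b)/k$ with sum $y$. Send $\lambda_b$ late and $1-\lambda_b$ early $y$-cars to $b$. The site receives total size $2k$, of which at most $k$ is late. This fits fractionally into its two demands.

(ii) In each test send one $y$-car to every site, such that the late ones go to sites with $w_b>\rho_b$. Then $\Delta_b$ vanishes at all early times. At a late time it equals $\rho_b+1\le w_b$ if $b$ receives a late $y$-car, and $\rho_b+1-k\le0$ otherwise.

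(iii) A complete test contributes a multiple of $k$ to $\Delta_b$ at each of its sites, and these contributions sum to zero. Let $\tau$ be the first time after the round. Then $\sum_{b\in B}\Delta_b(\tau)=0$.

Fix a group $G$ and consider its test for the vector $\rho^G$, at times $t$ and $t+1$. From time $t+2$ to the end of the round, the sites of $G$ take part only in tests on $G$. Hence
$$\sum_{b\in G}\Delta_b(t+2)=\sum_{b\in G}\Delta_b(\tau).$$
If $b$ receives $y_b$ late $y$-cars of this test, then
$$\Delta_b(t+1)=\Delta_b(t+2)+\rho^G_b+1+ky_b-k.$$
This number is at most $e_b$ and congruent to $e_b+1$ modulo $k$. It is therefore at most $e_b+1-k$, which gives
$$e_b\ \ge\ \Delta_b(t+2)+\rho^G_b+ky_b.$$
Summing over all sites of all groups proves the claim. □

A single group already gives an unconditional bound.

**Corollary 3.** *For every $m$ there is an LP-feasible local instance with $\operatorname{exc}(I)\ge(k-1)(m-1)$. Each of its upgraded dispatchings has at least $m-1$ upgrades.*

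Proof: Take one round with the single group $B$ and $y_B(\rho)=\lfloor((k-1)m-|\rho|)/k\rfloor$. Then $|\rho|+ky_B(\rho)\ge(k-1)(m-1)$ for all $\rho$. Apply Lemma 2 (i) and (iii). □

For the hardness result we use the following problem.

> [Label Cover] Given are a simple bipartite graph $(U\cup V,E)$, in which all nodes of $U$ have degree $p$ and all nodes of $V$ have degree $q$, and a map $\pi_{uv}:[L]\to[R]$ for each edge. A labeling chooses $\ell_u\in[L]$ for $u\in U$ and $r_v\in[R]$ for $v\in V$. It satisfies $uv$ if $\pi_{uv}(\ell_u)=r_v$. The *value* is the largest fraction of edges satisfied by a labeling.

For every $\delta>0$ there are constants $p,q,L,R$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$. This follows from the PCP theorem [1] and parallel repetition [13], applied to the regular formulas of [7]. We may enlarge $R$ by unused labels. Given $\varepsilon>0$, we fix $\delta=\varepsilon^2/(4k^3)$ and choose $R$ so large that $g=pk^R$ satisfies $k/g\le\varepsilon/2$.

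For $A\in K$ we construct a test instance $I_A$ with the sites
$$B=V\times\mathbb Z_q\times K^R.$$
The sites $(v,i,\xi)$ with fixed $v$ and $i$ form the *block* $(v,i)$. Note that $m=|E|k^R=|U|g$.

Number the edges $uv$ at each $v\in V$ by distinct elements $i(u,v)\in\mathbb Z_q$. Colour $V$ greedily with $\chi=q(p-1)+1$ colours such that the neighbours of each $u\in U$ get distinct colours. There is one round for every $\sigma\in\mathbb Z_q^{\chi}$. For each $u\in U$ it has the group consisting of the blocks
$$\big(v,\ i(u,v)+\sigma_{\mathrm{colour}(v)}\big),\qquad v\in N(u).$$
These groups partition $B$. For fixed $u$ and uniformly random $\sigma$, the $p$ block indices are independent and uniform in $\mathbb Z_q$.

Let $\psi(a)=a$ for $0\le a\le A$ and $\psi(a)=0$ for $A<a<k$. The mean of $\psi$ on $K$ is $c_A$. On a group $G$ belonging to $u$, each label $\ell\in[L]$ defines a vector $w^\ell\in K^G$ by $w^\ell_{(v,i,\xi)}=\psi(\xi_{\pi_{uv}(\ell)})$. We set
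$$y_G(\rho)=\min\Big\{\Big\lfloor\frac{(k-1)g-|\rho|}{k}\Big\rfloor,\ \min_{\ell\in[L]}\big|\{b\in G:w_b^\ell>\rho_b\}\big|\Big\}.\tag{2}$$
The number of rounds and the number of tests per group are constants, so $I_A$ can be built in polynomial time. It is LP-feasible by Lemma 2 (i).

The next lemma shows that the residues on a block can be well adapted to only a few labels. For $f:K^R\to K$ and $r\in[R]$, with $\xi$ uniform in $K^R$, let
$$F(f,r)=\mathbb E\big[f(\xi)+k\cdot\mathbf 1\{\psi(\xi_r)>f(\xi)\}\big],\qquad \gamma(f,r)=(A-F(f,r))^+.$$

**Lemma 4.** *Every $f:K^R\to K$ satisfies $\sum_r\gamma(f,r)^2\le k^3$.*

Proof: For $j\in K$ let
$$\varphi_{rj}(\xi)=\mathbf 1\{\psi(\xi_r)>j\}-\frac{(A-j)^+}{k},\qquad a_{rj}=\mathbb E\big[\mathbf 1\{f=j\}\,\varphi_{rj}\big].$$
For fixed $j$, the functions $\varphi_{rj}$ have mean zero and depend on distinct coordinates. They are thus orthogonal, and their norms are at most one. Bessel's inequality gives $\sum_r a_{rj}^2\le\Pr[f=j]$. Furthermore,
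$$F(f,r)=\mathbb E\big[f+(A-f)^+\big]+k\sum_j a_{rj}\ \ge\ A-k\sum_j|a_{rj}|.$$
By the Cauchy–Schwarz inequality, $\gamma(f,r)^2\le k^3\sum_j a_{rj}^2$. Now sum over $r$. □

**Lemma 5.** *(i) If the Label Cover instance has value $1$, then there are $w\in K^B$ with $|w|=c_Am$ and a routing of $I_A$ with $e_b\le w_b$ and $\Delta_b(1)=0$ for all $b$. Exactly $Am/k$ entries of $w$ are positive.*

*(ii) If its value is at most $\delta$, then every signed routing of $I_A$ has $\sum_b e_b\ge(A-\varepsilon)m$.*

Proof: (i) Take a labeling that satisfies all edges and set $w_{(v,i,\xi)}=\psi(\xi_{r_v})$. This vector has the stated sum and number of positive entries. On every group belonging to $u$ it coincides with $w^{\ell_u}$. By (2), Lemma 2 (ii) applies.

(ii) Fix a signed routing and let $f_{v,i}(\xi)=e_{(v,i,\xi)}\bmod k$. For $u\in U$ and a choice of one block $(v,i_v)$ for each $v\in N(u)$, define
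$$\Gamma_u=\max_{\ell\in[L]}\ \frac1p\sum_{v\in N(u)}\gamma\big(f_{v,i_v},\pi_{uv}(\ell)\big).$$
Suppose these blocks form the group $G$ of $u$ in some round. Then (2) and $A\le k-1$ yield
$$|\rho^G|+ky_G(\rho^G)\ \ge\ \min\{(k-1)(g-1),\ g(A-\Gamma_u)\}\ \ge\ g(A-\Gamma_u)-k.$$
Averaging Lemma 2 (iii) over all rounds, we obtain
$$\frac1m\sum_b e_b\ \ge\ A-\mathbb E[\Gamma_u]-\frac kg,\tag{3}$$
where $u$ is uniform in $U$ and the $i_v$ are independent and uniform in $\mathbb Z_q$.

To bound $\mathbb E[\Gamma_u]$ we construct a random labeling. First choose $i_v$ independently and uniformly for all $v\in V$. Give each $u$ a label that attains $\Gamma_u$. Give each $v$ a random label, such that $r$ has probability at least $\gamma(f_{v,i_v},r)^2/k^3$. This is possible by Lemma 4. By convexity, the expected fraction of satisfied edges is at least
$$\mathbb E[\Gamma_u^2]/k^3\ \ge\ \mathbb E[\Gamma_u]^2/k^3.$$
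Hence $\mathbb E[\Gamma_u]\le\sqrt{k^3\delta}=\varepsilon/2$, and (3) proves the claim. □

**Theorem 6.** *Let $c$ be rational with $0<c\le(k-1)/2$, and let $0<\varepsilon<c$. For LP-feasible local instances it is NP-hard to distinguish*
$$\operatorname{exc}(I)\le cm\qquad\text{from}\qquad\operatorname{exc}(I)\ge(\Phi(c)-\varepsilon)m.$$
*This holds even if every demand is for one car of type $z$ and all dispatchings have the same cost.*

Proof: Write $c=\lambda c_A+(1-\lambda)c_{A+1}$ with $0\le A\le k-2$ and rational $\lambda\in[0,1]$. Then $\Phi(c)=\lambda A+(1-\lambda)(A+1)$. Build $I_A$ and $I_{A+1}$ from the same Label Cover instance. They have equally many sites. Let $I$ consist of disjoint copies of them in the proportion $\lambda:(1-\lambda)$. The minimum excess is additive over the copies, so Lemmas 1 and 5 give both bounds. □

## 3. Network Model for the Sites

We now turn to upper bounds. First we show that a small excess at a site can be concentrated in one upgrade.

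**Lemma 7.** *Suppose a routing satisfies $X_b(t)\le C_b(t)$ for all $b$ and $t$, with $e_b\le k-1$ at the $z$-sites and $e_b=0$ elsewhere. Then it can be completed in polynomial time to an upgraded dispatching with at most one upgrade at each site with $e_b>0$ and none at the other sites.*

Proof: Sites with $e_b=0$ are handled by Lemma 1. A site with $e_b>0$ receives a $y$-car. Choose one with the latest entry $t^*$ and treat it as an $x$-car. This lowers $\Delta_b(t)$ by $k-1$ for $t\le t^*$. For $t>t^*$ we already have $\Delta_b(t)=X_b(t)-C_b(t)\le0$. Lemma 1 now distributes the cars without violation. Restoring the size of the chosen car affects only the demand that receives it. □

For nonnegative integers $u_b(t)$ we define a classical flow network $N(u)$. Each $y$-supply is a source of as many units as it has cars. For the $t$-th demand of each $y$- or $z$-site $b$ there is a node $(b,t)$ and an arc from $(b,t)$ to $(b,t-1)$ of capacity $u_b(t)$. All nodes $(b,0)$ are identified with the sink. A supply with entry $t$ at $b$ has an uncapacitated *transit arc* to $(b,t)$. Integral flows correspond to routings of the $y$-cars with $Y_b(t)\le u_b(t)$ for all $b$ and $t$.

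**Theorem 8.** *For every LP-feasible instance one can find in polynomial time an upgraded dispatching that costs at most the LP optimum and has at most one upgrade per $z$-site. Its excess is at most $(k-1)m$.*

Proof: In units of size, the relaxation is a transportation problem with integral supplies and capacities. As in [5], we thus obtain an optimal solution in which $x$-cars are assigned integrally and $y$-cars in multiples of $1/k$. Route the $x$-cars as in this solution. Let $\hat Y_b(t)$ be the amount of $y$-cars that it sends to $b$ with entry at least $t$. Then
$$X_b(t)+k\hat Y_b(t)\le C_b(t).$$
Set $u_b(t)=\lceil\hat Y_b(t)\rceil$ and put the transport costs on the transit arcs. The LP solution defines a fractional flow in $N(u)$, so an integral minimum cost flow is no more expensive. The resulting routing has $kY_b(t)\le k\hat Y_b(t)+k-1$, and hence $e_b\le k-1$. At a $y$-site $e_b$ is divisible by $k$ and therefore zero. The $x$-sites are unchanged. Since the cost depends only on the routing, Lemma 7 completes the proof. □

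By Corollary 3, the bound of $m$ upgrades cannot be lowered to $m-2$. It also cannot be improved substantially on instances where far fewer upgrades suffice.

**Corollary 9.** *Let $0<\varepsilon<1/k$. For LP-feasible local instances it is NP-hard to distinguish whether some upgraded dispatching has at most $(1-1/k)m$ upgrades or every upgraded dispatching has at least $(1-\varepsilon)m$. For $k=2$ the gap is $m/2$ against $(1-\varepsilon)m$.*

Proof: Consider $I_{k-1}$. As it is local and LP-feasible, every routing has $X_b(t)\le C_b(t)$. The first case follows from Lemmas 5 (i) and 7. In the second case the excess is at least $(k-1-\varepsilon)m$, and each upgrade accounts for at most $k-1$ of it. □

## 4. Approximate Dispatchings for Local Instances

In this section we minimize the excess without regard to cost. The reduction of Section 2 hides a labeling in the residues $e_b\bmod k$. The following algorithm makes no attempt to find these residues and uses the same one at all sites. By Theorem 6 its guarantee is nevertheless best possible.

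**Theorem 10.** *For an LP-feasible local instance with $\operatorname{exc}(I)=cm$, one can find in polynomial time a dispatching of excess at most $\Phi(c)m$.*

Proof: The routing of the $x$-cars is forced, and LP-feasibility gives $X_b(t)\le C_b(t)$. For each $a\in K$ consider the network $N(u)$ with
$$u_b(t)=\Big\lfloor\frac{C_b(t)-X_b(t)+a}{k}\Big\rfloor\ \ge0.$$
At $y$-sites this equals $C_b(t)/k$. For every $y$-supply that reaches a $z$-site, add an uncapacitated *bypass arc* of cost one to the sink. All other arcs have cost zero. Compute an integral minimum cost flow, say of cost $\mu_a$, and send each bypassed car to any $z$-site it reaches. By Lemma 1 this gives a dispatching of excess at most $am+k\mu_a$.

We show that such a flow exists and bound $\mu_a$. Take a routing of minimum excess, with values $e_b^*$. At a $z$-site it satisfies $Y_b(t)\le u_b(t)+h_b$, where $h_b=\lceil(e_b^*-a)/k\rceil\ge0$. Move the $h_b$ $y$-cars of $b$ with the latest entries to their bypass arcs, or all of them if there are fewer. Then $(Y_b(t)-h_b)^+\le u_b(t)$ $y$-cars with entry at least $t$ remain. This is a feasible flow, so
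$$\mu_a\le\sum_b\Big\lceil\frac{e_b^*-a}{k}\Big\rceil.$$
Every integer $e\ge0$ satisfies $\sum_{a\in K}\lceil(e-a)/k\rceil=e$. Hence $\sum_{a\in K}\mu_a\le cm$. For $1\le j\le k-1$, the average excess of the dispatchings for $a=0,\dots,j-1$ is therefore at most
$$\Big(\frac{j-1}{2}+\frac{kc}{j}\Big)m.$$
We return the best of the $k$ dispatchings and the one from Theorem 8. By (1), its excess is at most $\Phi(c)m$. □

**Corollary 11.** *On LP-feasible local instances, the minimum excess can be approximated in polynomial time within the factor $k$ and within the additive error $\frac{k-1}{2}m$. Unless P = NP, neither $k$ nor $\frac{k-1}{2}$ can be replaced by a smaller constant.*

Proof: We have $\Phi(c)\le kc$ with equality at $c=1/k$, and $\Phi(c)\le c+(k-1)/2$ with equality at $c=(k-1)/2$. Apply Theorems 6 and 10. □

## 5. Results for Feasible Instances

The hard instances so far need upgrades in any case. We now show that a polynomial algorithm must use many upgrades even when none are needed.

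**Theorem 12.** *Let $0<\varepsilon<1/2$. It is NP-hard to distinguish feasible instances from instances with $\operatorname{exc}(I)\ge(\frac{k-1}{2}-\varepsilon)m$.*

Proof: Take $I_{k-1}$, with times $1,\dots,T$, and let $W=(k-1)m/2$. This is an integer because $k$ divides $m$. Give every site a demand for one car at time $0$ and another at time $T+1$. Add $km+W$ $x$-cars at time $0$ and $km-W$ $x$-cars at time $T+1$, all of which reach all sites. Call the new instance $I'$. We index its demands by their times and mark its quantities with a prime. Its total size equals its total capacity.

If $b$ receives $k-a_b$ of the cars of time $T+1$, then $\sum_b a_b=W$ and
$$\Delta'_b(t)=\Delta_b(t)-a_b\qquad\text{for }1\le t\le T+1.\tag{4}$$

Suppose the Label Cover instance has value $1$. Extend the routing of Lemma 5 (i) by sending $k+w_b$ cars of time $0$ and $k-w_b$ cars of time $T+1$ to $b$. Then $\Delta'_b(0)=0$, and all other values $\Delta'_b(t)$ are nonpositive by (4). So $I'$ is feasible.

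Suppose the value is at most $\delta$. By (4), every signed routing of $I'$ has $e_b\le e_b'+a_b$. Lemma 5 (ii) gives
$$\sum_b e'_b\ \ge\ (k-1-\varepsilon)m-W=\Big(\frac{k-1}{2}-\varepsilon\Big)m.\tag{5}$$
This proves the theorem. □

If the cost must be optimal, as in [5, Theorem 9], the bound holds without the error term and for every fixed number $m\ge2$ of sites. The number of supply locations is not restricted.

**Theorem 13.** *Fix $m\ge2$. Unless P = NP, no polynomial algorithm finds, for every feasible instance with $m$ sites and metric costs, a dispatching of excess less than $(k-1)m/2$ that costs no more than the cheapest feasible dispatching. In particular, none finds an upgraded dispatching of such cost with fewer than $m/2$ upgrades.*

Proof: Take the instance $I'$ of Theorem 12 with $\varepsilon<1/(2m)$, and now denote its number of sites by $M$. Using $m$ disjoint copies of the Label Cover instance, we may assume $M=mn$ for an integer $n$. List the sites block by block and colour them cyclically with $m$ colours. Each colour occurs $n$ times, and each block contains at least two colours.

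We first modify $I'$ so that every supply reaches at most one site of each colour. Consider a supply of time $t$ that reaches a set $G$ of several sites. Since $G$ contains a block, there is a spanning tree on $G$ whose edges join sites of different colours. Restrict the supply to one site of $G$. For every tree edge $bb'$, raise the capacities of $b$ and $b'$ at time $t$ by $2kM$ each. Also add a supply of the same type and time, with total size $4kM$, that reaches $b$ and $b'$. Call the resulting instance $J$. Its total size still equals its total capacity.

The net effect of a tree edge is to move any multiple of the car size, up to $2kM$, between its ends at time $t$. Every supply of $I'$ has total size at most $2kM$. Hence every routing of $I'$ yields a routing of $J$ with the same values $\Delta$. Conversely, every routing of $J$ yields a signed routing of $I'$ with the same values $\Delta$. So $J$ is feasible if the Label Cover value is $1$. If the value is at most $\delta$, then by (5) every routing of $J$ has
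$$\sum_b e_b\ \ge\ \Big(\frac{k-1}{2}-\varepsilon\Big)mn.\tag{6}$$

Next we merge the sites of each colour. Let $(\kappa,i)$ be the $i$-th site of colour $\kappa$, where $1\le i\le n$. The instance $I^*$ has one site for each colour $\kappa$. The demand of $(\kappa,i)$ at time $t$ becomes a demand of $\kappa$ at time $i(T+2)+t$. Every supply keeps its own location. If it reached $(\kappa,i)$ at time $t$, its connection now leads to $\kappa$ and arrives at time $i(T+2)+t$. This connection costs $2kn-ai$ per car, where $a\in\{1,k\}$ is the size of the supply's cars. All these costs lie in $[kn,2kn]$. They extend to a metric if all other pairs of locations get distance $2kn$.

The routings of $J$ and $I^*$ correspond bijectively. For a routing, let $\theta_{\kappa i}$ be the total size sent to $(\kappa,i)$ in $J$ minus the capacity of this site. Then $\sum_{\kappa,i}\theta_{\kappa i}=0$, and the cost in $I^*$ is
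$$Q-\sum_{\kappa,i}i\,\theta_{\kappa i},$$
where $Q$ does not depend on the routing and is easily computed. At the demand that came from time $t$ of $(\kappa,i)$, the value of $\Delta_\kappa$ in $I^*$ is
$$\Delta_{(\kappa,i)}(t)+\sum_{i'>i}\theta_{\kappa i'}.\tag{7}$$

Suppose the Label Cover value is $1$. A feasible dispatching of $J$ has all $\theta_{\kappa i}\le0$, and hence all $\theta_{\kappa i}=0$. By (7) and Lemma 1, $I^*$ has a feasible dispatching of cost $Q$.

Suppose the value is at most $\delta$. Consider a dispatching of $I^*$ with excess $H$ and cost at most $Q$, so that $\sum_{\kappa,i}i\,\theta_{\kappa i}\ge0$. Expression (7) is at most $e_\kappa$. This also holds for $t=T+2$, where it is the value of $\Delta_\kappa$ at the next demand, or zero if $i=n$. Therefore $e_{(\kappa,i)}\le e_\kappa-\sum_{i'>i}\theta_{\kappa i'}$. Summing over all sites of $J$ gives
$$\sum_{\kappa,i}e_{(\kappa,i)}\ \le\ nH-\sum_{\kappa,i}(i-1)\theta_{\kappa i}\ \le\ nH.$$
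By (6), $H>(k-1)m/2-1/2$. Since $H$ is an integer, $H\ge(k-1)m/2$.

An algorithm as in the statement would thus decide the Label Cover gap. We run it on $I^*$ within its polynomial time bound and check whether it returns a dispatching of cost at most $Q$ and excess less than $(k-1)m/2$. □

For feasible instances, the least number of upgrades that a polynomial algorithm can guarantee at optimal cost thus lies between $\lceil m/2\rceil$ and $m$, unless P = NP. We have not closed this gap. Our reduction inherits the additive gap of a local instance, and by Corollary 11 that gap is already as large as possible.
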